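\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Spin}{\mathrm{Spin}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Aliasing Thresholds for Decompounding\\ on Compact Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Poisson process on a compact symmetric space makes on average $\tau$ steps between two observations. We ask how large $\tau$ can be before two different invariant step densities generate the same data. The threshold is $\pi$ times the least non-zero $L^1$-norm in a lattice of spherical functions. We determine it for every simply connected irreducible compact symmetric space, except the two whose restricted root system is $E_6$. It is infinite outside a short list of families. It grows linearly in $n$ on $\SU(n)/\SO(n)$, $\SU(n)$ and $\SU(2n)/\Sp(n)$, and equals $21/2$ on $\SU(3)$. For odd $n$ it grows exponentially on $\Spin(2n)$ and on the Grassmannian of oriented $n$-planes in $\mathbb{R}^{2n}$, where it equals $2^{n+1}(n-1)!!/n!!$. The proofs rest on two multivariate inequalities of Korkin--Zolotarev type. Below the threshold, all Fourier coefficients can be estimated at the parametric rate without assuming inverse invariance. From the threshold on, no estimator is consistent for all step densities.
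\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecompounding} is the recovery of the step distribution of a random walk from observations separated by a Poisson number of steps. On the real line, where the problem was posed in \cite{Buchmann}, the law of an increment determines the law of a step, because a non-vanishing characteristic function has only one continuous logarithm that vanishes at the origin. On a compact space the Fourier variable is discrete. Continuity no longer selects a branch, and different step distributions may generate the same observations. We call this aliasing.

For compact Lie groups, Said, Lageman, Le Bihan and Manton \cite{Said} exclude aliasing by assuming that a step and its inverse have the same law. Kennerland \cite{Kennerland} carries decompounding over to $K$-bi-invariant steps on a compact symmetric space $M=G/K$, with spheres and Grassmannians among the motivating examples, and proposes to drop inverse invariance by using the principal logarithm. This raises a question that precedes any rate of convergence. How many steps can pass between observations before the step density ceases to be determined, and how does this number depend on $M$?

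\subsection{Aliasing in Summary}
Let $\tau$ be the expected number of steps between observations and $f$ the step density. The data determine the numbers
$$
\exp\big(\tau(\hat f(\lambda)-1)\big),
$$
and hence each spherical coefficient $\hat f(\lambda)$ modulo $2\pi i/\tau$. Since $|\hat f(\lambda)|\le1$, there is no ambiguity when $\tau<\pi$. Sufficient conditions of this kind are classical for Markov generators \cite{Cuthbert}. It is also classical that L\'evy measures on compact abelian groups need not be unique \cite{PRV}. On the circle, Hasebe and Huang \cite[Section 8]{Hasebe} describe the ambiguity by integer sequences and give conditions for uniqueness. We know of no earlier work on how the onset of aliasing depends on the geometry of a symmetric space.

A choice of branches is admissible only if it produces a non-negative function. Our first contribution, Theorem \ref{thm:general}, turns this constraint into an exact threshold $\tau_*(M)$, given by the shortest vector of a lattice in $L^1(M)$. The threshold is infinite precisely when $-1$ belongs to the restricted Weyl group. If $M$ has finite fundamental group, only boundedly many densities can share one law at any given $\tau$.

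\subsection{The Question of Exact Thresholds}
Our second and main contribution, Theorem \ref{thm:exact}, finds the shortest vector on all simply connected irreducible spaces but two. For example,
$$
\tau_*\big(\SU(3)/\SO(3)\big)=\frac{128}{15},\qquad \tau_*\big(\SU(3)\big)=\frac{21}{2},\qquad
\tau_*\Big(\frac{\SO(2n)}{\SO(n)\times\SO(n)}\Big)=2^{n+1}\frac{(n-1)!!}{n!!}\quad(n\text{ odd}).
$$
Positivity can therefore extend the range of identifiability from $\tau<\pi$ to a range exponential in the rank.

Lower bounds for $L^1$-norms of functions with integer Fourier coefficients are familiar from Littlewood's problem \cite{MPS} and from central idempotent measures \cite{Rider}. Here we need the exact minimum over polynomials of all degrees in arbitrarily many variables. We start from the one-variable inequality of Korkin and Zolotarev \cite{KZ}, which bounds an $L^1$-norm by a leading coefficient. Applied on a maximal flat, it loses too much as the rank grows. We apply it instead along all orbits of a torus in $M$ (Proposition \ref{prop:orbit}), and to the phases in the Killip--Nenciu model \cite{KN} of the circular ensembles (Proposition \ref{prop:circular}).

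Our last contribution, Proposition \ref{prop:estimator}, is an estimator that finds the correct branches whenever $\tau<\tau_*(M)$. The corresponding statement \cite[Proposition 5]{Kennerland} places no restriction on $\tau$. Our results show that a restriction is necessary and identify the best possible one.

\subsection{Outline}
Section \ref{sec:background} collects the known results that we use. Section \ref{sec:threshold} defines the threshold and proves the two inequalities. Section \ref{sec:exact} computes the threshold, with the elementary product estimates deferred to its end. Section \ref{sec:estimation} treats estimation, and Section \ref{sec:conclusion} records what remains open.

\subsection{Notation and Conventions}
Invariant measures have total mass one, and $\|\cdot\|_p$ is the norm of $L^p(M)$. We write $(a)_x=\Gamma(a+x)/\Gamma(a)$ and $x_+=\max(x,0)$. The $l$th elementary symmetric polynomial is $e_l$. When a compact group is regarded as a symmetric space, its invariant functions are the class functions.

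\section{Background}
\label{sec:background}
\subsection{Preliminaries}
References for this subsection are \cite{Helgason,Helgason3,Takeuchi}. Let $G$ be a compact connected Lie group with an involution $\Theta$, let $K$ be an open subgroup of the fixed group of $\Theta$, and let $M=G/K$ have positive dimension. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$ for the Cartan decomposition and fix a maximal abelian $\mathfrak a\subset\mathfrak p$. The flat $T=\exp(\mathfrak a)K\subset M$ is a torus. We identify its characters with elements of $\mathfrak a^*$ and call them frequencies. Let $R$ be the set of doubled restricted roots, with multiplicities $m_\alpha$ and Weyl group $W$. A $K$-invariant function is integrated over $M$ by integrating it over $T$ against a density proportional to
\begin{equation}
\label{eq:radial}
\prod_{\alpha\in R^+}|2\sin(\alpha/2)|^{m_\alpha}.
\end{equation}

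The spherical representations $V_\lambda$ are indexed by the dominant frequencies $\lambda$. Put $d_\lambda=\dim V_\lambda$ and $\phi_\lambda(xK)=\langle xv_0,v_0\rangle$, where $v_0$ is a $K$-fixed unit vector. The functions $d_\lambda^{1/2}\phi_\lambda$ form an orthonormal basis of the $K$-invariant functions, and
$$
\phi_\lambda(x^{-1}K)=\overline{\phi_\lambda(xK)}=\phi_{\lambda^*}(xK),\qquad \lambda^*=-w_0\lambda,
$$
where $w_0$ is the longest element of $W$. The $\mathfrak a$-weights of $V_\lambda$ lie in the convex hull of $W\lambda$, and the weight space of $\lambda$ is spanned by one unit vector $v_\lambda$. The coefficient of the frequency $\lambda$ in $\phi_\lambda|_T$ is $c_\lambda=|\langle v_0,v_\lambda\rangle|^2>0$. This is a value of Harish-Chandra's $c$-function, so $c_{j\lambda}$ decays at most polynomially in $j$ by the Gindikin--Karpelevich formula. Set
$$
D_\lambda=d_\lambda c_\lambda,\qquad \psi_\lambda(xK)=\frac{\langle xv_0,v_\lambda\rangle}{\langle v_0,v_\lambda\rangle}.
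$$
Then
\begin{equation}
\label{eq:psi}
\psi_\lambda\psi_\mu=\psi_{\lambda+\mu},\qquad \|\psi_\lambda\|_2^2=1/D_\lambda,\qquad |\psi_\lambda|\le1 .
\end{equation}
The first identity follows by projecting $v_0\otimes v_0$ onto the representation generated by $v_\lambda\otimes v_\mu$, and the second is Schur orthogonality. The inequality, for which see also \cite{Clerc}, follows by letting $j\to\infty$ in $c_{j\lambda}|\psi_\lambda|^{2j}\le1$.

\subsection{Product Formulas}
Suppose that $M$ is simply connected, that $R$ is reduced, and that all multiplicities equal $\beta=2k$. The frequencies then form the weight lattice of $R$. The functions $\phi_\lambda/c_\lambda$ restrict to the Heckman--Opdam polynomials, which span the $W$-invariant trigonometric polynomials and are orbit sums when $\lambda$ is minuscule. Put
$$
q_j=1+kj,\qquad F_l(x)=\frac{(q_l)_x}{(q_{l-1})_x}\qquad(l\ge1,\ x\ge0).
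$$
The evaluation and norm formulas for these polynomials \cite{Heckman} give
\begin{equation}
\label{eq:D}
D_\lambda=\prod_{\alpha\in R^+}F_{\langle\rho,\alpha^\vee\rangle}\big(\langle\lambda,\alpha^\vee\rangle\big),\qquad \rho=\tfrac12\sum_{\alpha\in R^+}\alpha .
\end{equation}
For $\beta=2$ we have $F_l(x)=1+x/l$, and this is Weyl's dimension formula. We use \eqref{eq:D} to define $D_\lambda$ on the whole positive chamber. Then
\begin{equation}
\label{eq:moments}
\int_M|\psi_\lambda|^s=1/D_{s\lambda/2}\qquad(s>0).
\end{equation}
Indeed, both sides are bounded and holomorphic for $\operatorname{Re}s>0$, since $1/F_l$ is the moment function of a beta distribution. They agree at even integers by \eqref{eq:psi}, so Carlson's theorem applies.

The integral of \eqref{eq:radial} over $T$ is given by Macdonald's formula \cite{FW}, in which $d$ runs over the degrees of $W$:
\begin{equation}
\label{eq:macdonald}
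Z(R)=\prod_d\frac{\Gamma(1+kd)}{\Gamma(1+k)\,\Gamma(1+kd-k)}.
\end{equation}

\subsection{Circular Ensembles}
The circular $\beta$-ensemble is the law on $\mathbb T^n$ with density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. Let $\xi_1,\dots,\xi_n$ be independent and rotation invariant, with $|\xi_j|^2\sim\mathrm{Beta}(1,k(n-j))$ for $j<n$ and $|\xi_n|=1$. Define
$$
\Phi_0=\Phi_0^*=1,\qquad \Phi_j=x\Phi_{j-1}+\xi_j\Phi^*_{j-1},\qquad \Phi_j^*=\Phi_{j-1}^*+\overline{\xi_j}\,x\Phi_{j-1}.
$$
Killip and Nenciu \cite{KN} proved that $\Phi_n(x)$ has the law of $\prod_i(x+z_i)$.

Expanding the recursion, the coefficient of $x^{n-l}$ is a sum over the $l$-element sets $I\subset\{1,\dots,n\}$. The term of $I$ has a factor $\xi_j$ when $j\in I$ and $j+1\notin I$, and a factor $\overline{\xi_j}$ when $j\notin I$ and $j+1\in I$. Write $\xi_j=|\xi_j|\zeta_1\cdots\zeta_j$ and reverse the order of the indices. Jointly in $l$, we obtain
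\begin{equation}
\label{eq:model}
e_l(z)\overset{d}{=}\sum_{|I|=l}\ \prod_{i\in I}\zeta_i\prod_{j\in\partial I}r_j .
\end{equation}
Here $\partial I$ is the set of $1\le j\le n-1$ for which exactly one of $j,j+1$ lies in $I$. The variables $\zeta,r_1,\dots,r_{n-1}$ are independent, $\zeta$ is uniform on $\mathbb T^n$, and $r_j^2\sim\mathrm{Beta}(1,kj)$.

We use the ensemble on two related tori: the subtorus $\{e_n=1\}$, and the double cover of $\mathbb T^n$ on which $e_n^{1/2}$ is defined. Identity \eqref{eq:model} holds on both, with $\zeta$ uniform on the same torus. For the subtorus, divide $z$ and $\zeta$ by a uniformly chosen $n$th root of $e_n(z)=e_n(\zeta)$. For the cover, give them the same uniformly chosen square root.

\section{The Aliasing Threshold}
\label{sec:threshold}
\subsection{Statistical Assumptions}
We use the model of \cite{Kennerland}, without inverse invariance. Let $p_t=x_1\cdots x_{N_t}K$, where the steps $x_j$ are i.i.d.\ and independent of a Poisson process $(N_t)$ of intensity $\Lambda$.
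\begin{assumption}
The steps have a $K$-bi-invariant density $f$, viewed as a function on $M$. We observe independent copies of $p_t$ for one $t>0$, and write $\tau=t\Lambda$.
\end{assumption}
The law $\nu_f$ of $p_t$ has an atom of mass $e^{-\tau}$ at the base point, so $\tau$ may be treated as known. With $\hat f(\lambda)=\int f\overline{\phi_\lambda}$, we have \cite[Proposition 1]{Kennerland}
\begin{equation}
\label{eq:LK}
\hat\nu_f(\lambda)=\exp\big(\tau(\hat f(\lambda)-1)\big).
\end{equation}
\begin{definition}
The \textbf{alias lattice} $\LL$ consists of the finite sums $h=i\sum_\lambda n_\lambda d_\lambda\phi_\lambda$ with $n_\lambda\in\mathbb Z$ and $n_{\lambda^*}=-n_\lambda$. The \textbf{aliasing threshold} is
$$
\tau_*(M)=\pi\inf\{\|h\|_1: h\in\LL,\ h\ne0\}.
$$
\end{definition}
Elements of $\LL$ are real, have integral zero, and change sign under $x\mapsto x^{-1}$. By \eqref{eq:LK}, $\nu_f=\nu_g$ exactly when every $\tau(\hat f(\lambda)-\hat g(\lambda))$ lies in $2\pi i\mathbb Z$. Only finitely many of these numbers can then be non-zero, by the Riemann--Lebesgue lemma. As $f-g$ is real,
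\begin{equation}
\label{eq:alias}
\nu_f=\nu_g\iff \tau(f-g)\in2\pi\LL .
\end{equation}

\subsection{Lower Bounds from a Leading Coefficient}
A frequency $\lambda$ of a trigonometric polynomial $Q$ is \textbf{leading} if, for some $H$ in the open positive chamber, it is the only frequency of $Q$ that maximizes $\nu\mapsto\nu(H)$. We write $Q[\lambda]$ for its coefficient. For functions on $M$, these terms refer to the restriction to $T$.

A \textbf{top weight} of a non-zero $h\in\LL$ is a $\lambda$ of maximal length among those with $n_\lambda\ne0$. Then $\lambda^*\ne\lambda$ is a top weight too. Taking $H$ near $\lambda$ shows that a top weight is leading, with
\begin{equation}
\label{eq:top}
|h[\lambda]|=|n_\lambda|D_\lambda\ge D_\lambda .
\end{equation}

The following lemma is classical. Its second part is the trigonometric form of the Korkin--Zolotarev inequality.
\begin{lemma}
\label{lem:KZ}
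Let $Q$ be a trigonometric polynomial on a torus, and let $\lambda$ be its only frequency maximizing some linear functional. Then $\int|Q|^s\ge|Q[\lambda]|^s$ for $s>0$. If $Q$ is real and $\lambda\ne0$, then $\int|Q|\ge\frac4\pi|Q[\lambda]|$.
\end{lemma}
\begin{proof}
Perturb the functional so that it generates a circle subgroup. On each coset, $Q$ is a trigonometric polynomial in one variable whose highest coefficient has modulus $|Q[\lambda]|$. By Jensen's formula, the geometric mean of $|Q|$ on the coset is at least this modulus, which gives the first claim. In the real case the highest harmonic is $2|Q[\lambda]|\cos(Lx+c)$ with $L>0$. Integrate $Q$ against $\operatorname{sgn}\cos(Lx+c)$, which is $\frac4\pi\cos(Lx+c)$ plus harmonics of order above $L$.
\end{proof}

\begin{proposition}
\label{prop:orbit}
Let $Q$ be a finite linear combination of spherical functions with leading frequency $\lambda$. Then
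$$
\int_M|Q|^s\ge|Q[\lambda]|^s\int_M|\psi_\lambda|^s\qquad(s>0).
$$
If $Q$ is real and $\lambda\ne0$, then $\|Q\|_1\ge\frac4\pi|Q[\lambda]|\,\|\psi_\lambda\|_1$.
\end{proposition}
\begin{proof}
Write $Q=\sum a_\nu\phi_\nu$ with all $a_\nu\ne0$, and take $H$ as in the definition. Each $\nu$ is the only $H$-maximal weight of $V_\nu$. Hence every $H$-maximal index of the sum is a frequency of $Q|_T$. So $\lambda$ is the only such index, and $Q[\lambda]=a_\lambda c_\lambda$.

Fix $p=xK$ and consider the trigonometric polynomial $y\mapsto Q(yp)$ on the torus $\exp\mathfrak a$. Its coefficient at $\lambda$ is
$$
a_\lambda\langle xv_0,v_\lambda\rangle\langle v_\lambda,v_0\rangle=Q[\lambda]\,\psi_\lambda(p),
$$
and all its other frequencies are smaller at $H$. Apply Lemma \ref{lem:KZ}, integrate over $p$, and use the invariance of the measure.
\end{proof}

For a dominant frequency $\lambda=(\lambda_1,\dots,\lambda_n)$ of one of the tori in \eqref{eq:model}, put $m_j=\lambda_j-\lambda_{j+1}$ and $r^\lambda=\prod_{j<n}r_j^{m_j}$. The positive chamber is now $H_1>\dots>H_n$.
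\begin{proposition}
\label{prop:circular}
Let $z$ follow the circular $\beta$-ensemble on the subtorus or on the double cover, and let $Q$ be a real symmetric trigonometric polynomial on that torus. Then
$$
\E|Q(z)|\ge\frac4\pi\,\E\max_\lambda|Q[\lambda]|\,r^\lambda,
$$
where $\lambda$ runs over the non-zero leading frequencies of $Q$.
\end{proposition}
\begin{proof}
Expand $Q$ in the products $e_n^{\nu_n}\prod_{l<n}e_l^{\nu_l-\nu_{l+1}}$ with $\nu$ dominant. For every $H$ in the open chamber, this product has $z^\nu$ as its only $H$-maximal term. As in the previous proof, a leading frequency $\lambda$ is thus the only $H$-maximal index of the expansion, and its coefficient there is $Q[\lambda]$.

Now substitute \eqref{eq:model} and condition on $r$. The $H$-maximal term of $e_l$ becomes $r_l\zeta_1\cdots\zeta_l$ for $l<n$. So $Q$ becomes a real trigonometric polynomial in the uniform variable $\zeta$, in which $\lambda$ is leading with coefficient $Q[\lambda]r^\lambda$. Apply Lemma \ref{lem:KZ} with the best $\lambda$ for each $r$.
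\end{proof}

\subsection{Thresholds on General Spaces}
\begin{theorem}
\label{thm:general}
The map $f\mapsto\nu_f$ is injective if and only if $\tau<\tau_*(M)$. For $\tau>\tau_*(M)$, injectivity fails among positive real-analytic densities. Moreover:
\begin{enumerate}
\item $\tau_*(M)=\infty$ if and only if $-1\in W$.
\item $\tau_*(M)\ge4$, with equality if and only if $\pi_1(M)$ is infinite.
\item If $\pi_1(M)$ is finite, the number of densities with a given law $\nu_f$ is bounded in terms of $M$ and $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\LL=\{0\}$ exactly when all $\lambda^*=\lambda$, that is, when $w_0=-1$. This is 1). If $h\in\LL$ has top weight $\lambda$, then Proposition \ref{prop:orbit}, \eqref{eq:top} and \eqref{eq:psi} give
\begin{equation}
\label{eq:four}
\pi\|h\|_1\ge4\,\|\psi_\lambda\|_1/\|\psi_\lambda\|_2^2\ge4 .
\end{equation}

Suppose that $\pi_1(M)$ is infinite. The semisimple part of $G$ is then not transitive, so $\mathfrak p$ contains a central element $X\ne0$. Choose a character $\chi_0$ of $G$ whose differential does not vanish at $X$. Then $\chi=\chi_0/(\chi_0\circ\Theta)$ is a non-trivial character that is trivial on $K$. The function $i(\chi-\overline\chi)\in\LL$ has norm $4/\pi$.

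Suppose that $\pi_1(M)$ is finite. We claim that $|\psi_\lambda|<1$ almost everywhere for $\lambda\ne0$. Otherwise $|\psi_\lambda|\equiv1$ by analyticity, and $\psi_\lambda=e^{iu}$ with $u$ real on the compact universal cover. Since $\psi_\lambda$ is a Laplace eigenfunction, $u$ is harmonic and hence constant, which forces $\lambda=0$. So the last inequality in \eqref{eq:four} is strict. The dominant frequencies form a finitely generated semigroup, so \eqref{eq:psi} and dominated convergence also give $D_\lambda\to\infty$ as $|\lambda|\to\infty$.

Lemma \ref{lem:KZ}, applied to $h\prod_\alpha(2\sin(\alpha/2))^{m_\alpha}$ on $\exp\mathfrak a$, shows that $\|h\|_1\ge c_MD_\lambda$ with $c_M>0$. Thus a bounded subset of $\LL$ has bounded top weights. As $|n_\nu|\le\|h\|_1$ for all $\nu$, such a subset is finite. This proves 2), and 3) follows from \eqref{eq:alias} and $\|f-g\|_1\le2$. In both cases the infimum defining $\tau_*$ is attained if $\LL\ne\{0\}$.

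If $\nu_f=\nu_g$ and $f\ne g$, then \eqref{eq:alias} gives $2\tau_*\le\tau\|f-g\|_1\le2\tau$. Conversely, let $\tau\ge\tau_*$, take a minimizer $h$, and put $a=\pi h/\tau$. Since $\|a\|_1\le1$, there is an $\varepsilon\ge0$, positive when $\tau>\tau_*$, for which
\begin{equation}
\label{eq:pair}
f_\pm=\sqrt{a^2+\varepsilon^2}\pm a
\end{equation}
are probability densities. They have the same law by \eqref{eq:alias}.
\end{proof}
Note that $f_-(x)=f_+(x^{-1})$. At the threshold, then, a walk can already be confused with its time reversal.

\section{Exact Thresholds}
\label{sec:exact}
The irreducible root systems with $-1\notin W$ are $A_{n-1}$ with $n\ge3$, $D_n$ with $n$ odd, and $E_6$. By Theorem \ref{thm:general} and Cartan's classification \cite{Helgason}, a simply connected irreducible compact symmetric space has infinite threshold unless it has type $E_6$ or appears in the next theorem.
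\begin{theorem}
\label{thm:exact}
\leavevmode
\begin{enumerate}
\item Let $M$ be $\SU(n)/\SO(n)$, $\SU(n)$ or $\SU(2n)/\Sp(n)$, with $n\ge3$ and $\beta=1,2,4$ respectively, or let $M=E_6/F_4$, with $n=3$ and $\beta=8$. Then
$$
\tau_*(M)=\pi\big(2+\beta(n-1)\big)\,\E|\Im(z_1+\dots+z_n)|,
$$
where $z$ follows the circular $\beta$-ensemble on $\{z_1\cdots z_n=1\}$. As $n\to\infty$, $\tau_*(M)/n\to\sqrt{2\pi\beta}$.
\item For odd $n\ge3$,
$$
\tau_*\Big(\frac{\SO(2n)}{\SO(n)\times\SO(n)}\Big)=2^{n+1}\frac{(n-1)!!}{n!!},\qquad
\tau_*\big(\Spin(2n)\big)=2^n\pi\prod_{j=0}^{n-1}\frac{\Gamma(2j+1)^2}{\Gamma(2j+\frac12)\Gamma(2j+\frac32)}.
$$
\end{enumerate}
In each case the shortest vector of $\LL$ is unique up to sign.
\end{theorem}
The thresholds in 2) have order $2^nn^{-1/2}$ and $2^nn^{-1/8}$. In both parts of the proof we name a vector $h_0\in\LL$ and put $U=\|h_0\|_1$. We then show that $\|h\|_1>U$ whenever $h\in\LL$ is not a multiple of $h_0$.

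\subsection{Spaces of Type $A$}
Here $T=\{e_n=1\}$ and $\lambda=\sum_{j<n}m_j\omega_j$ in terms of the fundamental weights. Duality reverses the sequence $(m_j)$. Put
$$
N=q_{n-1},\qquad w_j=\E r_j\quad(j\geq1),\qquad B(\lambda)=D_\lambda\,\E r^\lambda .
$$
By \eqref{eq:D}, $D_{\omega_b}=\prod_{j=b}^{n-1}q_j/q_{j-b}$, and in particular $D_{\omega_1}=N$. We take $h_0=2N\Im e_1$. By \eqref{eq:model}, $\E|e_1|^2=n/N$ and $\E e_1^2=0$, so
\begin{equation}
\label{eq:L2}
U\le\|h_0\|_2=\sqrt{2nN}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}, part 1)]
The shortest non-zero dominant weights are $\omega_1$ and $\omega_{n-1}$. So if $h$ is not a multiple of $h_0$, its top weight $\lambda$ is neither of them. Proposition \ref{prop:circular} and \eqref{eq:top} give
$$
\pi\|h\|_1\ge4\max\big(B(\lambda),B(\lambda^*)\big).
$$
By Lemma \ref{lem:A} below, this is at least $L_1=2N(N+1)/q_1$ if $\sum m_j\ge2$. Otherwise we may take $\lambda=\omega_b$ with $2\le b<n/2$. Then $n\ge5$, and the bound is at least $L_2=4Nq_{n-2}w_2/q_1$. The ratios $L_i/\sqrt{nN}$ increase with $n$, and substitution gives the following ranges.
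\begin{center}
\begin{tabular}{c|cc|cc}
$\beta$&$L_1$&$L_1>\pi\sqrt{2nN}$ for&$L_2$&$L_2>\pi\sqrt{2nN}$ for\\ \hline
1&$(n+1)(n+3)/3$&$n\ge6$&$4n(n+1)/9$&$n\ge7$\\
2&$n(n+1)$&$n\ge4$&$16n(n-1)/15$&$n\ge6$\\
4&$4n(2n-1)/3$&$n\ge3$&$512(2n-1)(2n-3)/945$&$n\ge5$\\
8&$36$&$n=3$&&
\end{tabular}
\end{center}
By \eqref{eq:L2}, only $\beta=1$ with $n\le6$ and $\beta=2$ with $n\in\{3,5\}$ remain.

\emph{The case $n=5$.} The law of $e_1$ is invariant under fifth roots of unity. The mean of $|\sin|$ over five equally spaced angles is at most $1/(5\sin\frac\pi{10})<0.65$. Hence $\pi U<1.3\pi\sqrt{5N}$. For $\beta=2$ this is below $20.5$, which is less than $L_1$ and $L_2$. For $\beta=1$ it is below $15.9$, which is less than $L_1=16$.

\emph{The case $\beta=1$, $n\in\{5,6\}$, $\lambda=\omega_2$.} Now $h=2aN\Im e_1+2bD_{\omega_2}\Im e_2$ with integers $a$ and $b\ne0$, and $D_{\omega_2}=n(n+1)/6$. The variables $\eta_j=r_j\zeta_1\cdots\zeta_j$, $j<n$, are independent and rotation invariant. The term of $I$ in \eqref{eq:model} is a product with one factor $\eta_j$ or $\overline{\eta_j}$ for each $j\in\partial I$. Take the conditional expectation given $(\eta_2,\eta_{n-2})$, and then the part that is odd under changing both signs. These operations contract $L^1$, and they send $e_1$ to $0$ and $e_2$ to $\eta_2+\overline{\eta_{n-2}}$. Thus
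$$
\|h\|_1\ge2D_{\omega_2}\,\E|\Im\eta_2-\Im\eta_{n-2}|.
$$
The variable $\eta_2$ is uniform on the unit disc. On $[-1,1]$, the even function $x\mapsto\E|\Im\eta_2-x|$ therefore has value $4/(3\pi)$ at $0$ and second derivative $\frac4\pi\sqrt{1-x^2}\ge\frac4\pi(1-x^2)$. So it is at least $(4+5x^2)/(3\pi)$. Since $\E(\Im\eta_{n-2})^2=1/n$, we get $\pi\|h\|_1\ge(n+1)(4n+5)/9$. This exceeds $16$ for $n=5$, and exceeds $22>\pi\sqrt{42}$ for $n=6$.

\emph{The case $\beta=1$, $n=4$.} Since $A_3=D_3$, the direct evaluation \eqref{eq:UGr} below gives $\pi U=32/3$, whereas $L_1=35/3$.

\emph{The case $\beta=2$, $n=3$.} Write $z_j=e^{i\theta_j}$ with $0<\theta_j<2\pi$. Then $\sum\theta_j$ is $2\pi$ or $4\pi$, and $\Im e_1=\pm4\prod\sin(\theta_j/2)$ accordingly. The Fourier series of $\pi-\theta$ gives
$$
\operatorname{sgn}\Im e_1=\frac1\pi\sum_j(\pi-\theta_j)=\frac2\pi\sum_{l\ge1}\frac1l\Im\sum_jz_j^l .
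$$
In Schur functions, $\sum_jz_j^l=s_{(l)}-s_{(l-1,1)}+s_{(l-2,1,1)}$, where terms not indexed by partitions are omitted. On $\SU(3)$ this contains $e_1$ for $l=1,4$ and $-\overline{e_1}$ for $l=2$, and neither character otherwise. Hence $\E|\Im e_1|=\frac1\pi(1+\frac12+\frac14)$, and $\pi U=21/2<12=L_1$.

\emph{The case $\beta=1$, $n=3$.} The Jacobian of $e_1:T\to\mathbb C$ is proportional to $\prod_{i<j}|z_i-z_j|$. So $e_1$ is uniform inside the deltoid $2e^{i\theta}+e^{-2i\theta}$, which has area $2\pi$. Green's formula with $c=\cos\theta$ gives
$$
\E|\Im e_1|=\frac4\pi\int_{-1}^1(1-c^2)(1-c)^2(1+2c)\,dc=\frac{32}{15\pi},
$$
so $\pi U=128/15<9$. Lemma \ref{lem:A}(d) settles all top weights except $2\omega_1$ and its dual. For these we keep the maximum in Proposition \ref{prop:circular}. We have $D_{2\omega_1}=3$, the variable $r_2^2$ is uniform on $[0,1]$, and $\E r_1^4=8/15$. Therefore
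$$
\pi\|h\|_1\ge12\,\E\max(r_1^2,r_2^2)=6(1+\E r_1^4)=46/5>9 .
$$

This proves $\tau_*=\pi U$. For the limit, recall that $e_1$ under the ensemble on $\mathbb T^n$ converges in law to a circular complex Gaussian of variance $2/\beta$ \cite{JM}. Passing to $\{e_n=1\}$ changes only the term $\zeta_nr_{n-1}$ in \eqref{eq:model}, which tends to zero in $L^2$. Second moments are bounded, so $\E|\Im e_1|\to\sqrt{2/(\pi\beta)}$.
\end{proof}

\subsection{Spaces of Type $D$}
Let $n\ge3$ be odd, and let $M$ be the Grassmannian ($\beta=1$) or $\Spin(2n)$ ($\beta=2$). Put $l_i=n-i$ and $l_{ij}=l_i+l_j$. The positive roots are $\theta_i-\theta_j$ and $\theta_i+\theta_j$ for $i<j$, with heights $j-i$ and $l_{ij}$. The frequencies are $\mathbb Z^n\cup(\mathbb Z^n+\omega)$, where $\omega=(\frac12,\dots,\frac12)$, so $T$ is the double cover used in Proposition \ref{prop:circular}. Duality changes the sign of $\lambda_n$. The orbit sums of $\omega$ and $\omega^*$ differ by $\pm iS$, where
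$$
S=\prod_{i=1}^n2\sin(\theta_i/2).
$$
We take $h_0=D_\omega S$.

For $\beta=1$, let $\gamma(x)=\Gamma(x+1)/\Gamma(x+\frac12)$, so that $F_l(x)=\gamma(\frac l2+x)/\gamma(\frac l2)$. From $(\log\gamma)'(x)=\int_0^\infty e^{-xy}(1+e^{y/2})^{-1}dy$ we get
\begin{equation}
\label{eq:gamma}
\frac1{2x+1}\le(\log\gamma)'(x)\le\frac1{2x}.
\end{equation}
Write $Z_A,Z_B,Z_D$ for the integrals \eqref{eq:macdonald} of the systems $A_{n-1},B_n,D_n$. Then $\|S\|_1=Z_B/Z_D=\gamma(n)/\gamma(n/2)$, and \eqref{eq:D} gives $D_\omega=2^{-n}\binom{2n}n=2^n/(\sqrt\pi\,\gamma(n))$. Hence
\begin{equation}
\label{eq:UGr}
\pi U=2^n\sqrt\pi/\gamma(n/2)=2^{n+1}(n-1)!!/n!!.
\end{equation}

For $\beta=2$ we have $D_\omega=2^{n-1}$. With $S_2=\prod_i2\sin\theta_i$, Selberg's integral \cite{FW} in the variables $\cos\theta_i$ gives
\begin{equation}
\label{eq:selberg}
\|S\|_1=2\prod_{j=0}^{n-1}\frac{\Gamma(2j+1)^2}{\Gamma(2j+\frac12)\Gamma(2j+\frac32)},\quad
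\|S\|_2^2=\|S_2\|_2^2=2,\quad \|S\|_4^4=4n+2,\quad \|S_2\|_4^4=(n+1)(n+2).
\end{equation}
Each factor in the product is below $1$ by log-convexity of $\Gamma$. So $\|S\|_1$ is at most its value $1.0906\ldots<1.1$ at $n=3$.

\begin{proof}[Proof of Theorem \ref{thm:exact}, part 2)]
The stated values equal $\pi U$. The case $n=3$ belongs to part 1), so let $n\ge5$. Let $h$ not be a multiple of $h_0$, and choose a top weight with $\lambda_n>0$. Then $\lambda=\omega+\mu$ with $\mu_1\ge\dots\ge\mu_n\ge0$ and $\mu\ne0$. We treat large $\mu$ by Proposition \ref{prop:circular} and small $\mu$ by Proposition \ref{prop:orbit}.

\emph{Step 1: a criterion.} Apply Proposition \ref{prop:circular} to $h\prod_{i<j}(2\sin\frac{\theta_i+\theta_j}2)^\beta$. The extra factor shifts the leading frequency by a multiple of $(1,\dots,1)$ and keeps the modulus of its coefficient. Splitting \eqref{eq:D} according to the two kinds of roots, we get
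$$
\|h\|_1\ge\frac4\pi\,\frac{Z_A}{Z_D}\,D_\omega\,B\,\Pi,\qquad
\Pi=\prod_{i<j}\frac{F_{l_{ij}}(1+\mu_i+\mu_j)}{F_{l_{ij}}(1)}.
$$
Here $B$ is the type $A$ quantity for $m_j=\mu_j-\mu_{j+1}$, and $B\ge1$ by Lemma \ref{lem:A}(a). We claim that $\|h\|_1>U$ as soon as
\begin{equation}
\label{eq:criterion}
(B\,\Pi)^{2/\beta}\ge\tfrac78\,2^{n-1}.
\end{equation}
For $\beta=2$ this holds because $Z_D/Z_A=2^{n-1}$ and $\frac4\pi\cdot\frac78>1.1$. For $\beta=1$ we have $\|h\|_1/U\ge B\Pi/Y$, where
$$
Y=\frac\pi4\frac{Z_B}{Z_A}=\prod_{j=2}^n\frac{\gamma(j)}{\gamma(j/2)}.
$$
The first two factors are $4/3$ and $64/(15\pi)$, and the others are at most $\sqrt2$ by \eqref{eq:gamma}. Hence $Y^2<\frac782^{n-1}$, which proves the claim.

\emph{Step 2: large weights.} Suppose that $\mu_a\ge\beta l$ for some $a<n$, where $l=l_a$. Using \eqref{eq:gamma} when $\beta=1$, we have in both cases
$$
\Pi^{2/\beta}\ge\prod_{i<j}\Big(1+\frac{2(\mu_i+\mu_j)}{\beta(l_{ij}+3)}\Big).
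$$
Over the pairs $i\le a<j$ we have $\mu_i+\mu_j\ge\beta l$, and the mean of $l_{ij}+3$ is $n/2+l+2$. Over the pairs $i<j\le a$ we have $\mu_i+\mu_j\ge2\beta l$, and the mean is $n+l+2$. Since $x\mapsto\log(1+c/x)$ is convex,
$$
\Pi^{2/\beta}\ge(1+y)^\kappa,\qquad y=\frac{4l}{n+2l+4},\qquad\kappa=\frac{(n-l)(n+l-1)}2 .
$$
For $n\ge7$, both $\kappa$ and $\kappa y$ are at least $n-1$, because $l(n-l)\ge n-1$ and $2(n+l-1)\ge n+2l+4$. Then $1+y\ge2^{\min(y,1)}$ gives \eqref{eq:criterion}. For $n=5$ the four values of $(1+y)^\kappa$ are $(15/11)^{10}$, $(21/13)^9$, $(9/5)^7$ and $(33/17)^4$. All exceed $14$, so \eqref{eq:criterion} holds again.

\emph{Step 3: weights with non-zero final coordinates.} If $\beta=1$ and $\mu_n>0$, then all $\mu_i+\mu_j\ge1$, and
$$
\Pi\ge\prod_{l=1}^{n-1}\frac{2l+3}{l+3}\ge2^{(n-1)/2}.
$$
Indeed, the first four factors have product $33/8$ and the rest exceed $\sqrt2$. If $\beta=2$ and $\mu_{n-1}\ge1$, then $\mu_i+\mu_j\ge2$ for $j<n$ and $\mu_i+\mu_n\ge1$. This gives
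$$
\Pi\ge\prod_{l=1}^{n-1}\frac{2(2l+1)}{l+3}\ge2^{n-1},
$$
since the first four factors have product $18$ and the rest exceed $2$.

Next let $\beta=2$ and $\mu_{n-1}=\mu_n=\frac12$. Then $\Pi\ge\prod_{l=1}^{n-1}\frac{2l+1}{l+1}=2^{-n}\binom{2n}n$. If $\mu\ne\omega$, some $m_j$ is positive, and Lemma \ref{lem:A}(a) gives $B\ge nw_{n-1}=2^{2n-1}/\binom{2n}n$. So \eqref{eq:criterion} holds.

If $\mu=\omega$, average $h$ over the kernel of $\Spin(2n)\to\SO(2n)$. This contracts $L^1$ and keeps only the weights with integer coordinates. Among these, every weight with $\nu\ne\nu^*$ other than $2\omega$ and its dual is longer than $2\omega$. The average is therefore a non-zero integer multiple of $\frac12\binom{2n}nS_2$. H\"older's inequality and \eqref{eq:selberg} give
$$
\|h\|_1\ge\frac12\binom{2n}n\frac{\|S_2\|_2^3}{\|S_2\|_4^2}\ge\frac{\sqrt2}{n+2}\binom{2n}n>2^n>U .
$$

\emph{Step 4: small weights.} For both values of $\beta$, the remaining weights satisfy
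\begin{equation}
\label{eq:small}
0\ne\mu\in\mathbb Z^n,\qquad\mu_{n-1}=\mu_n=0,\qquad\mu_i<\beta l_i\quad(i<n).
\end{equation}
The function $h$ is odd under $\theta\mapsto-\theta$ and invariant under an even number of sign changes. As $n$ is odd, $h$ is odd in each $\theta_i$ separately. Hence $h=SP$, where $P$ is a real trigonometric polynomial on $T$ that is invariant under the Weyl group of $B_n$. Choosing $H$ near $\lambda$ in the open chamber of $B_n$ shows that $\mu$ is a leading frequency of $P$, with $|P[\mu]|\ge D_\lambda$.

We now move to a different symmetric space. Let $M'=\SO(2n+1)/(\SO(n)\times\SO(n+1))$ for $\beta=1$ and $M'=\Spin(2n+1)$ for $\beta=2$. This space is simply connected, has root system $B_n$ with all multiplicities $\beta$, and has the same torus $T$. Its density \eqref{eq:radial} is $|S|^\beta$ times that of $M$, and $P$ is a finite combination of its spherical functions. Let $D'$ denote the product \eqref{eq:D} for $M'$.

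For $\beta=1$, Proposition \ref{prop:orbit} on $M'$ and \eqref{eq:moments} give
$$
\frac{\|h\|_1}U=\frac1{D_\omega}\int_{M'}|P|\ge\frac4\pi J_1,\qquad J_1=\frac{D_{\omega+\mu}}{D_\omega D'_{\mu/2}},
$$
and $J_1\ge1$ by Lemma \ref{lem:Gr}. For $\beta=2$, H\"older's inequality and \eqref{eq:selberg} give
$$
2\int_{M'}|P|^{2/3}=\int_M|h|^{2/3}|S|^{4/3}\le\|h\|_1^{2/3}(4n+2)^{1/3}.
$$
Proposition \ref{prop:orbit} and \eqref{eq:moments} with $s=2/3$ now yield
$$
\frac{\|h\|_1^2}{U^2}\ge\frac{4J_2}{(2n+1)\|S\|_1^2},\qquad J_2=\frac{D_{\omega+\mu}^2}{D_\omega^2(D'_{\mu/3})^3}.
$$
By Lemma \ref{lem:Spin}, $J_2\ge2n/3$. So the ratio is at least $40/(33\cdot1.1^2)>1$.
\end{proof}

\subsection{Proofs of Lemmas}
Let $\varrho=(\log\Gamma)''$. This function is decreasing and satisfies $\varrho(x)\ge1/x$.
\begin{lemma}
\label{lem:mono}
$F_l(x)$ is non-decreasing in $x$ and non-increasing in $l$. If $2l'\ge l+1$, then $F_l(x)/F_{l'}(x/2)$ is non-decreasing in $x$.
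\end{lemma}
\begin{proof}
We have $(\log F_l)'(x)=\int_0^k\varrho(q_{l-1}+y+x)\,dy$, which gives the first claim. The duplication formula gives $\varrho(x)\ge\frac12\varrho(\frac{x+1}2)$. The second claim follows because $(q_{l-1}+y+x+1)/2\le q_{l'-1}+y+x/2$.
\end{proof}

\begin{lemma}
\label{lem:A}
In type $A_{n-1}$, with $n\ge3$ and $\beta\in\{1,2,4,8\}$, the following hold.
\begin{enumerate}
\item[(a)] $B(\lambda)\ge1$, and $B(\lambda)\ge Nw_{n-1}$ if some $m_j>0$.
\item[(b)] If $\lambda\ne\lambda^*$ and $\sum m_j\ge2$, then $\max(B(\lambda),B(\lambda^*))\ge B_0:=N(N+1)/(2q_1)$.
\item[(c)] $B(\omega_b)\ge B(\omega_2)=Nq_{n-2}w_2/q_1$ for $2\le b\le n/2$.
\item[(d)] If $n=3$, $\beta=1$, $m_1>m_2$ and $\lambda\notin\{\omega_1,2\omega_1\}$, then $B(\lambda)\ge9/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E r_j^{2x}=(1)_x/(q_j)_x=1/\prod_{l\le j}F_l(x)$. By Lemma \ref{lem:mono},
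$$
u_j(x):=\frac{\E r_j^x}{\E r_j^{2x}}=\prod_{l\le j}\frac{F_l(x)}{F_l(x/2)}
$$
is at least $1$ and is non-decreasing in $x$ and $j$. Also $u_j(1)=q_jw_j$ and $u_j(2)=(q_j+1)/2$. The number $w_j$ is the Wallis integral $V(x)=\int_0^{\pi/2}\sin^x\theta\,d\theta$ at $x=2q_j-1$. Since $V$ is decreasing and log-convex, with $V(x)V(x+1)=\pi/(2x+2)$,
\begin{equation}
\label{eq:wallis}
w_aw_b\ge\frac\pi{2q_a+2q_b-1}\qquad(a<b).
\end{equation}

Grouping the roots in \eqref{eq:D} by their last simple root, we have $B(\lambda)=\prod_{j=1}^{n-1}B_j$, where
\begin{equation}
\label{eq:Bj}
B_j=\E r_j^{m_j}\prod_{i\le j}F_{j-i+1}(m_i+\dots+m_j)\ge u_j(m_j)\frac{F_j(\sigma_j+m_j)}{F_j(m_j)},\qquad\sigma_j=\sum_{i<j}m_i .
\end{equation}
In particular $B_j\ge u_j(m_j)\ge1$. We claim that
\begin{equation}
\label{eq:carry}
B_j\ge F_j\big(\min(\sigma_j,2)\big)\qquad(j\ge2).
\end{equation}
First, $u_j(1)\ge F_j(1)$ and $u_j(3)\ge F_j(2)$. By monotonicity it suffices to check $j=2$. For $k=\frac12$ both are equalities, with values $4/3$ and $8/5$. For $k\ge1$, the first follows from $q_1^2w_2^2\ge\pi q_1^2/(4q_2)>1$, and the second from $u_2(2)=k+1\ge2(2k+1)/(k+2)=F_2(2)$. This proves \eqref{eq:carry} unless $\sigma_j\ge2$ and $m_j\in\{1,2\}$. In that case Lemma \ref{lem:mono} gives
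$$
B_j\ge u_j(1)\frac{F_j(2m_j)}{F_j(m_j)}\ge u_j(1)\frac{F_j(2)}{F_j(1)}\ge F_j(2).
$$
If $a$ is the first index with $m_a>0$, then \eqref{eq:carry} telescopes to
\begin{equation}
\label{eq:initial}
B_1\cdots B_j\ge u_a(1)\,q_j/q_a=w_aq_j\qquad(j\ge a).
\end{equation}
This proves (a). For (c), note that $D_{\omega_{b+1}}/D_{\omega_b}=q_{n-b-1}/q_b$. If $b+1\le n/2$, this gives $B(\omega_{b+1})/B(\omega_b)\ge u_{b+1}(1)/u_b(1)\ge1$. By symmetry it also gives $D_{\omega_b}\ge D_{\omega_2}$ for $2\le b\le n-2$.

Up to duality, (b) has three cases.

\emph{Case $m_1\ge2$.} By \eqref{eq:carry}, $B(\lambda)\ge u_1(2)\prod_{j=2}^{n-1}F_j(2)=B_0$.

\emph{Case $m_1\le1$, $m_{n-1}=0$.} Let $b$ be the last index with $m_b>0$, so $2\le b\le n-2$. For $j>b$, the definition in \eqref{eq:Bj} gives
$$
B_j\ge F_j(2)\prod_{i=2}^bF_{j-i+1}(1)=\frac{q_j}{q_{j-b}}\cdot\frac{q_j+1}{q_{j-1}+1}.
$$
Since $D_{\omega_b}\ge D_{\omega_2}\ge Nq_b/q_1$, it follows that
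$$
\prod_{j>b}B_j\ge\frac{D_{\omega_b}}{q_b}\cdot\frac{N+1}{q_b+1}\ge\frac{2B_0}{q_b+1}.
$$
It remains to show $B_1\cdots B_b\ge(q_b+1)/2=u_b(2)$. This is clear if $m_b\ge2$. Otherwise $a<b$. With $x=q_{b-1}$ and $y=q_b$, \eqref{eq:initial} and \eqref{eq:wallis} give
$$
B_1\cdots B_b\ge xy\,w_{b-1}w_b\ge\frac{\pi xy}{2x+2y-1}\ge\frac\pi6(y+1).
$$
The last step uses $6xy-(y+1)(2x+2y-1)=(2y-1)(2x-y-1)$ and $2x-y-1=k(b-2)\ge0$.

\emph{Case $m_1=m_{n-1}=1$.} As $\lambda\ne\lambda^*$, we have $n\ge5$ and some further $m_j$ is positive. By duality we may assume that the first such index $c$ satisfies $2\le c\le n/2$, so $c\le n-3$. By \eqref{eq:Bj}--\eqref{eq:initial},
$$
\prod_{1\le j<c}B_j\ge w_1q_{c-1},\quad B_c\ge q_cw_c,\quad\prod_{c<j\le n-2}B_j\ge\frac{(q_{n-2})_2}{(q_c)_2},\quad B_{n-1}\ge\frac{N(N+1)w_{n-1}}{q_{n-2}+1}.
$$
Multiplying these and using \eqref{eq:wallis},
$$
\frac{B(\lambda)}{B_0}\ge u_1(1)\cdot\frac{2q_{c-1}}{q_c+1}\cdot\frac{\pi q_{n-2}}{2q_c+2q_{n-1}-1}.
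$$
The three factors are at least $\frac43,1,\frac\pi4$ if $k\ge1$. If $k=\frac12$, they are at least $\frac{3\pi}8,\frac87,\frac\pi4$ for $c\ge3$, and at least $\frac{3\pi}8,1,\frac{5\pi}{18}$ for $c=2$. Each product exceeds $1$, which proves (b).

In (d) we have $m_1\ge2$, so $B_1\ge5/4$. If $m_2\le1$, then $m_1+m_2\ge3$ and $B_2\ge F_2(3)=64/35>9/5$. If $m_2\ge2$, then $B_2\ge u_2(2)F_2(2)/F_2(1)=9/5$.
\end{proof}

In the last two lemmas, row $i$ of a product over roots consists of the factors of $\theta_i\pm\theta_j$ with $j>i$ and of the short root $\theta_i$ of $B_n$. In $B_n$, the numbers $\langle\rho,\alpha^\vee\rangle$ for $\theta_i-\theta_j$, $\theta_i+\theta_j$ and $\theta_i$ are $j-i$, $l_{ij}+1$ and $2l_i+1$. A row with $\mu_i=0$ equals $1$. For any other row we write $m=\mu_i\ge1$ and $l=l_i$, and \eqref{eq:small} gives $l\ge2$.

\begin{lemma}
\label{lem:Gr}
If $\beta=1$ and \eqref{eq:small} holds, then $J_1\ge1$.
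\end{lemma}
\begin{proof}
Row $i$ of $J_1$ is
$$
\frac1{F_{2l+1}(m)}\prod_{j>i}\frac{F_{j-i}(\mu_i-\mu_j)}{F_{j-i}((\mu_i-\mu_j)/2)}\cdot\frac{F_{l_{ij}+2}(\mu_i+\mu_j)}{F_{l_{ij}+1}((\mu_i+\mu_j)/2)} .
$$
By Lemma \ref{lem:mono}, we get a lower bound by replacing $\mu_i+\mu_j$ with $m$ and dropping the first quotient for $j<n$. With $v(y)=\Gamma(y+m)/\Gamma(y+m/2)$, the result telescopes to
$$
\frac{v(l+1)}{v((l+1)/2)}\cdot\frac1{F_{l+1}(m)}.
$$
By $\varrho(x)\ge1/x$, Jensen's inequality and $m\le l-1$,
$$
\log\frac{v(l+1)}{v((l+1)/2)}=\int_{(l+1)/2}^{l+1}\int_{m/2}^m\varrho(x+y)\,dx\,dy\ge\frac{m(l+1)}{3(l+1+m)}\ge\frac{m(l+1)}{6l}.
$$
On the other hand, $\log F_{l+1}(m)\le m/(l+2)$. Since $(l+1)(l+2)-6l=(l-1)(l-2)\ge0$, every row is at least $1$.
\end{proof}

\begin{lemma}
\label{lem:Spin}
If $\beta=2$ and \eqref{eq:small} holds, then $J_2\ge2n/3$.
\end{lemma}
\begin{proof}
With $\Psi(x)=(1+x)^2/(1+x/3)^3$, row $i$ of $J_2$ is
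$$
\Big(1+\frac{2m}{6l+3}\Big)^{-3}\prod_{j>i}\Psi\Big(\frac{\mu_i-\mu_j}{j-i}\Big)\Psi\Big(\frac{\mu_i+\mu_j}{l_{ij}+1}\Big).
$$
The function $\Psi$ increases on $[0,3]$ and then decreases, while $x\Psi(x)$ increases. Also $\Psi(1)=27/16$ and $\Psi(9)=25/16$. Together with a direct expansion on $[0,1]$, this gives
\begin{equation}
\label{eq:Psi}
\Psi(x)\ge\frac{1+2x}{1+x}\quad(0\le x\le1),\qquad\Psi(x)\ge\frac32\min\Big(1,\frac9x\Big)\quad(x\ge1).
\end{equation}
So the factor of $\theta_i-\theta_j$ with $d=j-i<l$ is at least $\min(1,9d/m)$. The product of these minima is at least $e^{-(m/9-1)_+}$, because $y^d/d!\le e^{y-1}$ for $y>0$ and $d\ge1$. The factor of $\theta_i-\theta_n$ is $\Psi(m/l)$. The arguments belonging to $\theta_i+\theta_j$ are at most $2$, so there we may replace $\mu_i+\mu_j$ with $m$. Hence the row is at least
$$
C(m)=e^{-(m/9-1)_+}\Big(1+\frac{2m}{6l+3}\Big)^{-3}\prod_{d=l}^{2l}\Psi(m/d).
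$$

The function $C$ is log-concave on $[1,2l]$. Its first factor is log-concave, and the logarithm of the rest has second derivative
$$
\frac3{(3l+\frac32+m)^2}+\sum_{d=l}^{2l}\Big(\frac3{(3d+m)^2}-\frac2{(d+m)^2}\Big)\le\frac{27}{25(l+m)^2}-\sum_{d=l}^{2l}\frac{23}{25(d+m)^2}.
$$
The terms $d=l$ and $d=2l$ already make this negative. At the endpoints, \eqref{eq:Psi} gives $C(1)\ge2(15/17)^3>4/3$, and
$$
C(2l)\ge e^{-(2l/9-1)_+}\Big(1+\frac{4l}{6l+3}\Big)^{-3}\,\frac{243}{125}\Big(\frac{27}{16}\Big)^l .
$$
The right side exceeds $3/2$ for $l=2$. For $l\ge3$, replacing its second factor with $(3/5)^3$ leaves an increasing function of $l$ that exceeds $2$. So every row with $m\ge1$ is at least $4/3$.

In the last such row, $\mu_i-\mu_j=m\ge1$ for all $j>i$. There \eqref{eq:Psi} gives an extra factor $(d+2)/(d+1)$ for each $d<l$, and these have product $(l+1)/2$. With this value of $l$,
$$
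J_2\ge\frac{2(l+1)}3\Big(\frac43\Big)^{n-1-l}\ge\frac{2n}3,
$$
because $(j+1)/j\le4/3$ for $j\ge3$.
\end{proof}

\section{Effect on Estimation}
\label{sec:estimation}
For $\tau\ge\tau_*(M)$, no estimator is consistent at both of the bounded densities \eqref{eq:pair}. Below the threshold, the correct branches can be found from the data. Let $\nu_m(\lambda)$ be the average of $\overline{\phi_\lambda}$ over $m$ observations.
\begin{proposition}
\label{prop:estimator}
Let $\tau<\tau_*(M)$, and let $\mathscr F$ be a set of $K$-invariant densities that is compact in $L^2(M)$. There are estimators $\tilde f_m(\lambda)$ and a constant $C$ such that
$$
\E|\tilde f_m(\lambda)-\hat f(\lambda)|^2\le C/m
$$
for all $m$, all $\lambda$ and all $f\in\mathscr F$.
\end{proposition}
\begin{proof}
The pairs $f,g\in\mathscr F$ with $\|f-g\|_2\ge1/\tau$ form a compact set. By Theorem \ref{thm:general}, there are a finite set $I$ of weights and a $\delta>0$ such that $\max_I|\hat\nu_f-\hat\nu_g|>3\delta$ for all these pairs. Fix a finite $\delta$-net of $\mathscr F$ for this pseudometric, and let $g$ be an element of the net that minimizes $\max_I|\nu_m-\hat\nu_g|$. Define $\tilde f_m(\lambda)$ as the point of the closed unit disc nearest to
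$$
\hat g(\lambda)+\frac1\tau\operatorname{Log}\frac{\nu_m(\lambda)}{\hat\nu_g(\lambda)},
$$
and as $0$ if $\nu_m(\lambda)=0$. The error never exceeds $2$.

By Hoeffding's inequality, $\max_I|\nu_m-\hat\nu_f|\le\delta$ outside an event whose probability is exponentially small in $m$, uniformly in $f$. In that case $\max_I|\hat\nu_f-\hat\nu_g|\le3\delta$, so $\|f-g\|_2<1/\tau$. For every $\lambda$ we then have $\hat\nu_f(\lambda)/\hat\nu_g(\lambda)=e^x$, where $x=\tau(\hat f(\lambda)-\hat g(\lambda))$ satisfies $|x|\le1$. The principal logarithm is Lipschitz on a fixed neighbourhood of these values, and $|\hat\nu_g(\lambda)|\ge e^{-2\tau}$. As the error is bounded, it is therefore at most $C_\tau|\nu_m(\lambda)-\hat\nu_f(\lambda)|$. Finally, $\E|\nu_m(\lambda)-\hat\nu_f(\lambda)|^2\le1/m$.
\end{proof}
The densities in a closed Sobolev ball of order $s>0$ form such a compact set. The coefficient bound above is the only probabilistic input to \cite[Theorem 1]{Kennerland}. The mean squared error bound $O(m^{-2s/(2s+\dim M)})$ of that theorem thus holds without inverse invariance for all $\tau<\tau_*(M)$, with $\tilde f_m$ as the coefficient estimators.

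\section{Conclusion}
\label{sec:conclusion}
Decompounding on a compact symmetric space is possible for all invariant step densities exactly when the expected number of steps between observations is below $\tau_*(M)$. On the classical simply connected irreducible spaces, the threshold is linear in the rank in type $A$ of rank at least two, exponential in the rank in type $D$ of odd rank, and infinite otherwise. In every finite case computed here, the first alias comes from the shortest spherical weight that is not self-dual.

We have not evaluated the threshold for the group $E_6$ or for $E_6/(\Sp(4)/\{\pm1\})$. The proof of Theorem \ref{thm:general} reduces each of them to finitely many candidates. Products and non-simply connected quotients are covered by that theorem, but we have not computed their thresholds in general. The constant in Proposition \ref{prop:estimator} comes from compactness, so the sample size needed to resolve the branches near the threshold also remains open.

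\end{document}
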